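# A STRONGLY CONVERGENT INERTIAL EXTRAGRADIENT ALGORITHM FOR MONOTONE SPLIT VARIATIONAL INEQUALITIES THAT ADAPTS TO THE SINGULAR VALUES OF THE LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable split variational inequality problems in real Hilbert spaces, with monotone Lipschitz maps and a bounded linear operator $A$. We give an inertial extragradient algorithm that converges strongly to the solution selected by a given contraction. It needs no Lipschitz constant, no bound on $\|A\|$ and no summability of the inertial terms. It reaches residual $\delta$ with $O(\delta^{-2})$ evaluations of the nonlinear maps, but with only $O(\log(1/\delta)+K_A(\delta))$ applications of $A$ and $A^*$. Here $K_A(\delta)=\min_{k\ge0}\{k+s_{k+1}(A)/\delta\}$, and the singular values $s_k(A)$ need not be known. The logarithm disappears if $\delta$ and a bound on a solution are given in advance. For every $A$, a lower bound of order $K_A(\delta)$ holds for deterministic methods that must handle $A$ composed with an unknown orthogonal map. This strengthens a theorem of Nkwuda, Oguntuase and Abass, whose algorithm may need order $\delta^{-2}$ applications of an operator of rank one.

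**MSC 2020.** 47H05; 47J25; 49J40; 68Q25.

**Key words.** Split variational inequality, inertial algorithm, extragradient method, strong convergence, singular values, oracle complexity.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. In the following definitions the inequalities are required for all $x,y\in H$. A map $T:H\to H$ is

(1) *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$; it is *nonexpansive* if $L=1$, and a *contraction* if $L<1$;

(2) *$\nu$-strongly monotone*, with $\nu>0$, if $\langle Tx-Ty,x-y\rangle\ge\nu\|x-y\|^2$, and *monotone* if this holds with $\nu=0$;

(3) *$\kappa$-strictly pseudocontractive*, with $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,$$
and *pseudocontractive* if this holds with $\kappa=1$.

The map $T$ is pseudocontractive exactly when $I-T$ is monotone. In the strict case $I-T$ is also $\frac{2}{1-\kappa}$-Lipschitz. We write $F(T)$ for the fixed point set of $T$.

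For a nonempty closed convex set $C$, let $P_C$ be the metric projection and $N_C$ the normal cone. The solution set of the variational inequality for a map $f$ is
$$VI(C,f)=\{x\in C:\langle f(x),y-x\rangle\ge0\ \ \forall y\in C\}=(f+N_C)^{-1}(0).$$
Let $A:H_1\to H_2$ be bounded and linear. The split variational inequality problem of Censor, Gibali and Reich [6] is to find
$$x\in VI(C,f)\quad\text{such that}\quad Ax\in VI(Q,h).\tag{1}$$
Taking $Q=H_2$ and $h=I-T$ gives the problem studied by Tian and Jiang [17]: find
$$x\in VI(C,f)\quad\text{such that}\quad Ax\in F(T).\tag{2}$$
In both cases $\Gamma$ denotes the solution set.

Tian and Jiang obtained weak convergence for nonexpansive $T$. Nkwuda, Oguntuase and Abass [13] added an inertial term and a contraction $g$:
$$\begin{cases}
u_n=x_n+\theta_n(x_n-x_{n-1}),\\
w_n=P_C\big(u_n-\tau_n(1-\beta)A^*(I-T)Au_n\big),\\
y_n=P_C(w_n-\lambda_nf(w_n)),\\
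x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big(y_n-\lambda_n(f(y_n)-f(w_n))\big).
\end{cases}\tag{3}$$
Here $\alpha_n\in(0,1)$, $0\le\theta_n<\theta<1$, $\beta\in[\kappa,1)$, and $\lambda_n$ comes from an Armijo search. Their proof keeps $\tau_n$ inside $(0,\|A\|^{-2})$, away from the endpoints.

**Theorem 1.1** ([13, Theorem 3.4]). *Let $f$ be monotone and Lipschitz, let $T$ be $\kappa$-strictly pseudocontractive, and let $\Gamma\ne\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\theta_n/\alpha_n\to0$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. Then the sequence (3) converges strongly to the point $z=P_\Gamma g(z)$.*

We call one evaluation of $A$ or $A^*$ at a vector a *product*. A point $x\in C$ is a *$\delta$-solution* of (2) if
$$\operatorname{dist}(0,f(x)+N_C(x))\le\delta\quad\text{and}\quad\|Ax-TAx\|\le\delta .$$

**Remark 1.2.** (1) Running (3) requires bounds on $\|A\|$ and $\kappa$, and the case $\kappa=1$ is excluded.

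(2) The inertial parameters must vanish, and they must satisfy a condition that involves the iterates.

(3) Theorem 1.1 gives no information on cost. When $A$ is a tomographic transform or the solution operator of a differential equation, products are often the expensive operation. Example 4.1 shows that (3) may need $1/(4\delta^2)$ of them to find a $\delta$-solution, even if $A$ has rank one.

Strong convergence without knowledge of $\|A\|$ is known for split problems, also for pseudomonotone non-Lipschitz maps [14], and quasimonotone maps have been treated as well [15]. Those results relax monotonicity, which we keep. Our concern is item (3). For strictly pseudocontractive $T$, one can apply the accelerated method of [5] to $f+A^*(I-T)A$. Its $O(1/n)$ residual bound controls only the square of $\|Ax-TAx\|$, so the resulting guarantee is again $O(\delta^{-2})$ products.

For $k\ge1$ put
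$$s_k(A)=\sup_{\dim X=k}\ \min_{x\in X,\ \|x\|=1}\|Ax\|,$$
where $X$ runs over subspaces of $H_1$, and put $s_k(A)=0$ if $k>\dim H_1$. Then $s_1(A)=\|A\|$, and for compact $A$ these are the usual singular values. Define
$$K_A(\delta)=\min_{k\ge0}\Big\{k+\frac{s_{k+1}(A)}{\delta}\Big\}.\tag{4}$$
Note that $K_A(\delta/c)\le cK_A(\delta)$ for $c\ge1$.

In Theorem 3.6 we obtain the conclusion of Theorem 1.1, with a new algorithm, for every solvable problem (1) with monotone Lipschitz $f$ and $h$. This includes (2) with a Lipschitz pseudocontraction, and any $\theta_n\in[0,1]$ is allowed. A $\delta$-solution costs $O(\log(1/\delta)+K_A(\delta))$ products. This is always $O(1/\delta)$, and it is much smaller when the singular values decay. The other maps are evaluated $O(\delta^{-2})$ times. The price is the storage of some earlier products, and linear algebra with them.

Theorem 3.8 and Corollary 3.9 show that $K_A(\delta)$ is the correct order for each $A$. This holds for deterministic methods, for nonexpansive $T$, and in the worst case over the operators $AO$ with $O$ orthogonal.

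Several ingredients come from earlier work.

- For linear equations, bounds of type (4) are classical for conjugate gradients with outlying eigenvalues [1]. Our lower bound adapts the resisting oracle technique of Nemirovsky [12].
- We use the monotone-plus-skew formulation [3], Browder's regularization [4] and relative error tests [16].
- The anchored extragradient step is due to [18, 11, 5]. For its proximal form see [8].
- Saving applications of a linear operator through an inner loop is the idea of communication sliding [10].
- The closest work is that of Karmarkar, O'Carroll and Sidford [9] on matrix games. When a smoothness test fails, they move a low-rank piece of the matrix into an explicit model, and they bound the number of failures through a matrix norm such as the Frobenius norm. Rejected trials also train a model in [7].

The new step is a two-sided update of the model under which the directions found at different failures give a *diagonal* block of $A$ (Lemma 3.3). Each failure is then charged to one singular value, with no compactness or summability assumption. To our knowledge, neither the bound (4) nor its optimality for each $A$ was known for problems (1) and (2).

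## 2. PRELIMINARIES

The first lemma collects standard facts on set-valued monotone operators.

**Lemma 2.1** ([2, Chapters 20–25]).

(i) *The normal cone of a nonempty closed convex set is maximal monotone. Maximal monotonicity is preserved by inverses, positive multiples, Cartesian products, and addition of an everywhere defined continuous monotone map.*

(ii) *If $M$ is maximal monotone, then $M^{-1}(0)$ is closed and convex. If $v_n\in Mx_n$, $x_n\rightharpoonup x$ and $v_n\to0$, then $0\in Mx$.*

(iii) *A maximal monotone operator that is strongly monotone has exactly one zero.*

Let $M$ be a monotone operator on $H$, and fix an *anchor* $u\in H$. A *state* is a triple $(w,v,t)\in H\times H\times[0,\infty)$, and the initial state is $(u,0,0)$. Given a state and a step size $\lambda>0$, put
$$b=\frac{\lambda u+tw}{t+\lambda},\qquad p=b-\frac{t\lambda}{t+\lambda}\,v.\tag{5}$$
A pair $(w',v')$ is *admissible* if
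$$v'\in Mw'\quad\text{and}\quad\|w'+\lambda v'-b\|\le\|w'-p\|.\tag{6}$$
An *admissible move* replaces the state by $(w',v',t+\lambda)$.

The next lemma is the potential argument of [11, 5]; see also [8]. We prove it in the form needed here.

**Lemma 2.2.** *Let $0\in M\bar w$. After one or more admissible moves, the state satisfies $\|v\|\le2\|u-\bar w\|/t$.*

*Proof.* Translate so that $u=0$, and put $\mathcal E(w,v,t)=t\|v\|^2+2\langle v,w\rangle$. Consider one move, and let $\gamma=\lambda/(t+\lambda)$ and $d=w'-b$. Squaring (6) and dividing by $\lambda$ gives
$$\lambda\|v'\|^2+2\langle v',d\rangle\le(1-\gamma)^2\lambda\|v\|^2+2(1-\gamma)\langle v,d\rangle .$$
Insert $d=\gamma w'+(1-\gamma)(w'-w)$ on the left and $d=\gamma w+(w'-w)$ on the right. Since $\lambda=\gamma(t+\lambda)$ and $(1-\gamma)\lambda=\gamma t$, we get
$$\gamma\,\mathcal E(w',v',t+\lambda)+2(1-\gamma)\langle v'-v,w'-w\rangle\le\gamma(1-\gamma)\,\mathcal E(w,v,t).$$
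In the first move $\gamma=1$. In later moves $v\in Mw$, so the inner product is nonnegative. By induction $\mathcal E\le0$ after every move. Therefore
$$t\|v\|^2\le2\langle v,u-w\rangle\le2\langle v,u-\bar w\rangle,$$
where the last step uses $\langle v,w-\bar w\rangle\ge0$. $\square$

For $M=\Phi+N_Z$, with $\Phi$ monotone and $Z$ nonempty, closed and convex, admissible moves can be computed explicitly.

**Procedure EG$(\Phi,Z,u)$.** Begin with the state $(u,0,0)$ and $\lambda=1$. Repeat the following *extragradient step*. Form $b,p$ by (5), and compute
$$w'=P_Z(b-\lambda\Phi(p)),\qquad v'=\frac{b-w'}{\lambda}+\Phi(w')-\Phi(p).$$
If $\lambda\|\Phi(w')-\Phi(p)\|\le\|w'-p\|$, move to $(w',v',t+\lambda)$. Otherwise keep the state and halve $\lambda$.

**Lemma 2.3.** *Let $\Phi$ be monotone and $\ell$-Lipschitz with $\ell\ge1$, and let $t^*\ge1$. All moves of Procedure EG are admissible for $\Phi+N_Z$, and $t\ge t^*$ holds after at most $5\ell t^*$ extragradient steps.*

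*Proof.* The projection gives $b-\lambda\Phi(p)-w'\in N_Z(w')$, so $v'\in\Phi(w')+N_Z(w')$. The test is exactly the inequality in (6), and it succeeds when $\lambda\le1/\ell$. Hence $\lambda\ge1/(2\ell)$ throughout. There are at most $\log_2(2\ell)\le2\ell$ halvings, and at most $2\ell t^*+1$ moves are needed. $\square$

## 3. MAIN RESULT

The following assumptions are in force up to Theorem 3.6.

- $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces.
- $f:H_1\to H_1$ and $h:H_2\to H_2$ are monotone and $L$-Lipschitz.
- $A:H_1\to H_2$ is bounded and linear, and the solution set $\Gamma$ of (1) is nonempty.
- $g:H_1\to H_1$ is a contraction with a known constant $\rho\in[0,1)$.

Put $M_1=f+N_C$, $M_2=h+N_Q$, $G=I-g$ and $m=1-\rho$. The map $G$ is $m$-strongly monotone and $2$-Lipschitz. By Lemma 2.1, $\Gamma$ is closed and convex, so there is a unique $z$ with $z=P_\Gamma g(z)$.

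We work in the Hilbert space $H_1\times H_2$. For a bounded linear $B:H_1\to H_2$, define the skew operator $S_B(x,q)=(B^*q,-Bx)$. For $0<\varepsilon\le1$ let
$$\mathcal M_\varepsilon(x,q)=\big\{(\varepsilon^{-1}a+\varepsilon Gx+A^*q,\ \ y+\varepsilon q-Ax):\ a\in M_1x,\ \varepsilon q\in M_2y\big\}.\tag{7}$$
This is the sum of $(\varepsilon^{-1}M_1)\times(\varepsilon^{-1}M_2)^{-1}$, the map $(x,q)\mapsto\varepsilon(Gx,q)$, and $S_A$. It is therefore maximal monotone and $m\varepsilon$-strongly monotone. We denote its zero by $\bar w_\varepsilon$.

The algorithm keeps finite-dimensional subspaces $U\subset H_1$ and $V\subset H_2$. It stores orthonormal bases of them, together with the images of these bases under $A$ and $A^*$ respectively. For the current subspaces, write
$$R=(I-P_V)A(I-P_U),\qquad B=A-R=AP_U+P_VA-P_VAP_U.\tag{8}$$
The stored vectors determine $B$ and $B^*$, so applying these operators costs no product. Also $\|R\|\le\|A\|$ and $\|B\|\le2\|A\|$.

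**Algorithm 3.1**

**Initialization:** Choose $x_0,x_1\in H_1$, numbers $\theta_n\in[0,1]$, and numbers $\varepsilon_n\in(0,1]$ with $\varepsilon_{n+1}\le\varepsilon_n/2$. Put $w_0=(x_0,0)$, $w_1=(x_1,0)$, $U=\{0\}$, $V=\{0\}$ and $n=1$.

**Iterative Steps:**

**Step 1.** Put
$$\varepsilon=\varepsilon_n,\qquad \lambda=\Lambda_n:=\frac{16}{m\varepsilon_n},\qquad u_n=w_n+\theta_n(w_n-w_{n-1}).$$
Take $u_n$ as the anchor and $(w,v,t)=(u_n,0,0)$ as the state.

**Step 2.** Form $b=(b_1,b_2)$ and $p=(p_1,p_2)$ by (5), and compute $Ap_1$ and $A^*p_2$. Define
$$y^0=Ap_1+\frac{b_2-p_2}{\lambda}-\varepsilon p_2,\qquad \pi(x,y)=p_2+\frac{\lambda}{1+\lambda\varepsilon}\big(B(x-p_1)-y+y^0\big),$$
$$\Phi(x,y)=\Big(\frac{f(x)}{\varepsilon}+\varepsilon Gx+\frac{x-b_1}{\lambda}+A^*p_2+B^*(\pi(x,y)-p_2),\ \ \frac{h(y)}{\varepsilon}-\pi(x,y)\Big).$$
Run EG$(\Phi,C\times Q,(p_1,y^0))$, which has its own state and step size. After each of its moves, write its state as $((x,y),(r_1,r_2),t')$ and form
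$$w'=(x,\ \pi(x,y)+r_2),\qquad E=\big(\lambda(r_1+B^*r_2),\ (1+\lambda\varepsilon)r_2\big).\tag{9}$$
Stop the procedure as soon as $2\|E\|\le\|w'-p\|$.

**Step 3.** Put $d=(d_1,d_2)=w'-p$. Compute $S_Rd$ and $v'=(b+E-w')/\lambda+S_Rd$. If the inequality
$$2\lambda\|S_Rd\|\le\|d\|\tag{10}$$
fails, go to Step 4. Otherwise replace the state by $(w',v',t+\lambda)$, and proceed as follows.

- If now $t<\Lambda_n$, double $\lambda$ and return to Step 2.
- If now $t\ge\Lambda_n$, set $w_{n+1}=w'$, $x_{n+1}=x$, $y_{n+1}=y$, increase $n$ by one, and return to Step 1.

**Step 4.** If $2\lambda\|Rd_1\|>\|d_1\|$, let $e$ and $e'$ be the unit vectors in the directions of $(I-P_U)d_1$ and $Rd_1$. Otherwise let them be the unit vectors in the directions of $R^*d_2$ and $(I-P_V)d_2$. Compute $Ae$, $A^*e'$, $AA^*e'$ and $A^*Ae$, and update
$$U:=U+\operatorname{span}\{e,A^*e'\},\qquad V:=V+\operatorname{span}\{e',Ae\}.\tag{11}$$
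Halve $\lambda$ and return to Step 2.

A passage through Steps 2 and 3 is called a *trial*. It is *accepted* if (10) holds and *rejected* otherwise. We note three features of the algorithm.

(1) It does not use $L$, $\|A\|$ or any $s_k(A)$.

(2) The Armijo test (10) involves only the unexplored part $R$ of $A$. The subspaces $U$ and $V$ are never reset.

(3) An accepted trial costs four products, and a rejected one costs eight.

**Lemma 3.2.** *Put $c=1+\|B\|+\varepsilon+1/\lambda$. Step 2 ends after at most $30\lambda c^2(L+c^2)/\varepsilon$ extragradient steps. If $w'=(x,q)$ and $y$ are its results, then $\varepsilon q\in M_2y$ and, for some $a\in M_1x$,*
$$v'=(\varepsilon^{-1}a+\varepsilon Gx+A^*q,\ \ y+\varepsilon q-Ax).\tag{12}$$
*Every accepted trial is an admissible move for $\mathcal M_\varepsilon$.*

*Proof.* Let $\widetilde{\mathcal M}(\cdot)=\mathcal M_\varepsilon(\cdot)-S_R(\cdot-p)$. This operator is monotone because $S_R$ is skew.

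Take any $(x,y)$ and $r=(r_1,r_2)\in\Phi(x,y)+N_{C\times Q}(x,y)$, and define $w'=(x,q)$ and $E$ by (9). Then $\varepsilon q\in M_2y$, and for some $a\in M_1x$,
$$r_1=\varepsilon^{-1}a+\varepsilon Gx+\lambda^{-1}(x-b_1)+A^*p_2+B^*(\pi(x,y)-p_2).$$
By the definitions of $\pi$ and $y^0$,
$$(1+\lambda\varepsilon)\pi(x,y)=b_2+\lambda\big(Ap_1+B(x-p_1)-y\big).$$
Consider the vector
$$\tilde v=\big(\varepsilon^{-1}a+\varepsilon Gx+A^*p_2+B^*(q-p_2),\ \ y+\varepsilon q-Ap_1-B(x-p_1)\big).$$
Since $A=B+R$ and $q=\pi(x,y)+r_2$, the two identities above give
$$\tilde v\in\widetilde{\mathcal M}w',\qquad w'+\lambda\tilde v-b=E.\tag{13}$$
Thus $v'=\tilde v+S_Rd$ in Step 3, which is (12). In an accepted trial,
$$\|w'+\lambda v'-b\|\le\|E\|+\lambda\|S_Rd\|\le\|w'-p\|,$$
so the move is admissible.

It remains to count the extragradient steps. Put $\nu=\lambda/(1+\lambda\varepsilon)\le1/\varepsilon$. For two arguments with difference $(\Delta x,\Delta y)$,
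$$\langle\Delta\Phi,(\Delta x,\Delta y)\rangle\ge\lambda^{-1}\|\Delta x\|^2+\nu\|B\Delta x-\Delta y\|^2.$$
Hence $\Phi$ is strongly monotone. It is Lipschitz with constant at most
$$L/\varepsilon+2\varepsilon+1/\lambda+\nu(1+\|B\|^2)\le\ell:=(L+c^2)/\varepsilon .$$

Let $(\hat x,\hat y)$ be the zero of $\Phi+N_{C\times Q}$. Put $\hat w=(\hat x,\pi(\hat x,\hat y))$ and $\omega=\|\hat w-p\|$. We have
$$\hat y-y^0=B(\hat x-p_1)-(\varepsilon+1/\lambda)(\pi(\hat x,\hat y)-p_2),$$
so the anchor $(p_1,y^0)$ is within $c\omega$ of $(\hat x,\hat y)$. By (9) and Lemma 2.2,
$$\|E\|\le\lambda c\|r\|\le2\lambda c^2\omega/t'.$$

Applying (13) with $r=0$ gives $b\in\hat w+\lambda\widetilde{\mathcal M}\hat w$. Comparing this with (13) and using monotonicity, we obtain $\|w'-\hat w\|\le\|E\|$.

Once $t'\ge t^*:=6\lambda c^2$, we have $\|E\|\le\omega/3$, and hence $\|w'-p\|\ge\omega-\|E\|\ge2\|E\|$. So the procedure has stopped by then. Since $t^*\ge1$ and $\ell\ge1$, Lemma 2.3 gives the stated count. $\square$

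The next lemma is where the singular values enter.

**Lemma 3.3.** *Step 4 is well defined. For each $k\ge0$, the whole run contains at most $k$ rejected trials whose step size satisfies $2\lambda s_{k+1}(A)\le1$.*

*Proof.* We have $\|S_Rd\|^2=\|Rd_1\|^2+\|R^*d_2\|^2$. So in a rejected trial either $2\lambda\|Rd_1\|>\|d_1\|$ or $2\lambda\|R^*d_2\|>\|d_2\|$. By (8), the vectors normalized in Step 4 are therefore nonzero, and $e\perp U$, $e'\perp V$ before the update. In the first case,
$$\langle Ae,e'\rangle=\langle Re,e'\rangle=\frac{\|Rd_1\|}{\|(I-P_U)d_1\|}>\frac1{2\lambda}.$$
In the second case, $\langle Ae,e'\rangle=\|R^*d_2\|/\|(I-P_V)d_2\|>1/(2\lambda)$.

List these pairs as $(e_i,e_i')$ in the order in which they occur. For $i<j$, the update (11) makes $e_j$ orthogonal to $e_i$ and $A^*e_i'$. It also makes $e_j'$ orthogonal to $e_i'$ and $Ae_i$. Thus both families are orthonormal, and
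$$\langle Ae_i,e_j'\rangle=0\qquad(i\ne j).$$

Suppose that $k+1$ rejected trials, with index set $J$, satisfy $2\lambda s_{k+1}(A)\le1$. Then $\mu:=\min_{i\in J}\langle Ae_i,e_i'\rangle>s_{k+1}(A)$. For $x=\sum_{i\in J}\xi_ie_i$, Bessel's inequality gives
$$\|Ax\|^2\ge\sum_{i\in J}\langle Ax,e_i'\rangle^2=\sum_{i\in J}\xi_i^2\langle Ae_i,e_i'\rangle^2\ge\mu^2\|x\|^2.$$
This holds on a subspace of dimension $k+1$. Hence $s_{k+1}(A)\ge\mu$, a contradiction. $\square$

**Lemma 3.4.** *Iteration $n$ consists of finitely many trials, and they have the following properties.*

(i) *Every step size satisfies $\lambda\le\Lambda_n$ and $1/\lambda\le1+4\|A\|$.*

(ii) *The number of accepted trials is at most one more than the number of rejected trials.*

(iii) *For each $s\ge0$, at most $6s\Lambda_n$ rejected trials satisfy $2\lambda s>1$.*

(iv) *The step sizes of all trials add up to at most $6\Lambda_n$.*

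*Proof.* An accepted trial with $\lambda=\Lambda_n$ ends the iteration. So every step size has the form $2^{-i}\Lambda_n$ with $i\ge0$. A rejection requires $2\lambda\|A\|>1$, and hence $1/\lambda\le\max\{1/\Lambda_n,4\|A\|\}$. This proves (i).

The lower bound on $\lambda$ limits both the number of accepted trials and the number of consecutive rejections, so the iteration ends. There cannot be more doublings than halvings, which gives (ii).

Let $r_\lambda$ be the number of rejected trials with step size $\lambda$. Let $a_\lambda$ be the number of accepted trials with that step size, not counting the final trial. Between two rejections at $\lambda$, the step size must be doubled from $\lambda/2$. Also $t<\Lambda_n$ before the final trial. Therefore
$$r_\lambda\le1+a_{\lambda/2},\qquad\sum_\lambda\lambda a_\lambda<\Lambda_n .$$

For (iii) we may assume $s>0$. The step sizes with $2\lambda s>1$ correspond to the integers $i\ge0$ with $2^i<2s\Lambda_n$, and there are at most $2s\Lambda_n$ of these. For each of them $\lambda/2>1/(4s)$, so the corresponding numbers $a_{\lambda/2}$ add up to at most $4s\Lambda_n$. This proves (iii).

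Finally, $\sum_\lambda\lambda r_\lambda\le2\Lambda_n+2\Lambda_n$, and the accepted step sizes add up to less than $2\Lambda_n$. This proves (iv). $\square$

The following lemma is Browder's regularization argument [4], applied to (7).

**Lemma 3.5.** *Let $w^*=(z,0)$. Then $\|\bar w_\varepsilon-w^*\|\le\|Gz\|/m$, and $\bar w_\varepsilon\to w^*$ strongly as $\varepsilon\to0$.*

*Proof.* Write $\bar w_\varepsilon=(x,q)$. There are $a\in M_1x$ and $y$ with $\varepsilon q\in M_2y$ such that
$$\varepsilon^{-1}a+\varepsilon Gx+A^*q=0,\qquad Ax-y=\varepsilon q.\tag{14}$$
Since $z\in\Gamma$, monotonicity gives $\langle a,x-z\rangle\ge0$ and $\langle q,y-Az\rangle\ge0$. Pair the first equation with $x-z$ and use the second. The result is $\langle Gx,x-z\rangle+\|q\|^2\le0$, and therefore
$$m\|\bar w_\varepsilon-w^*\|^2\le\langle Gz,z-x\rangle.\tag{15}$$
This proves the bound.

By this bound and (14), the vectors $a$, $\varepsilon q$ and $Ax-y$ tend to zero with $\varepsilon$. Suppose that $x\rightharpoonup\bar x$ along a sequence $\varepsilon\to0$. Then $y\rightharpoonup A\bar x$, and Lemma 2.1(ii) gives $\bar x\in\Gamma$. Since $z=P_\Gamma g(z)$, we have $\langle Gz,z-\bar x\rangle\le0$. So the upper limit of the right side of (15) is at most zero. $\square$

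**Theorem 3.6.** *Under the assumptions of this section, Algorithm 3.1 is well defined. Put*
$$D=\max\{\|x_0-z\|,\ \|x_1-z\|,\ \|z-g(z)\|/m\}.$$

(i) *The sequence $\{x_n\}$ converges strongly to $z=P_\Gamma g(z)$.*

(ii) *For $n\ge1$ we have $x_{n+1}\in C$, $y_{n+1}\in Q$, and*
$$\operatorname{dist}(0,M_1x_{n+1})\le(6+2\|A\|)D\varepsilon_n,$$
$$\operatorname{dist}(0,M_2y_{n+1})\le2D\varepsilon_n,\qquad\|Ax_{n+1}-y_{n+1}\|\le3D\varepsilon_n .$$

(iii) *The first $n$ iterations together use at most*
$$4n+12\,K_A\!\Big(\frac{m\varepsilon_n}{192}\Big)$$
*products.*

(iv) *With $c_A=3+6\|A\|$, they use at most $3840\,c_A^2(L+c_A^2)/(m\varepsilon_n^2)$ extragradient steps. Each such step evaluates $f,h,g$ twice and $P_C,P_Q$ once.*

*Proof.* The algorithm is well defined by Lemmas 3.2–3.4.

(i) Let $v_{n+1}\in\mathcal M_{\varepsilon_n}w_{n+1}$ be the second entry of the final state of iteration $n$. That state has $t\ge\Lambda_n$. Lemmas 3.2 and 2.2 give the first of the following inequalities, and strong monotonicity then gives the second:
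$$\|v_{n+1}\|\le\frac{m\varepsilon_n}{8}\|u_n-\bar w_{\varepsilon_n}\|,\qquad\|w_{n+1}-\bar w_{\varepsilon_n}\|\le\frac18\|u_n-\bar w_{\varepsilon_n}\|.\tag{16}$$
Put $\sigma_n=\|w_n-w^*\|$ and $\eta_n=\|\bar w_{\varepsilon_n}-w^*\|$. Since $\theta_n\in[0,1]$,
$$\|u_n-\bar w_{\varepsilon_n}\|\le2\sigma_n+\sigma_{n-1}+\eta_n.\tag{17}$$
Consequently
$$\sigma_{n+1}\le\tfrac14\sigma_n+\tfrac18\sigma_{n-1}+\tfrac98\eta_n .$$
We have $\sigma_0,\sigma_1\le D$, and Lemma 3.5 gives $\eta_n\le D$ and $\eta_n\to0$. By induction $\sigma_n\le2D$. Taking upper limits gives $\limsup\sigma_n\le\frac38\limsup\sigma_n$. Hence $\sigma_n\to0$, and $x_n\to z$.

(ii) Write $w_{n+1}=(x_{n+1},q)$. The bound $\sigma_{n+1}\le2D$ gives $\|q\|\le2D$ and $\|Gx_{n+1}\|\le\|Gz\|+4D\le5D$. By (16) and (17), $\|v_{n+1}\|\le D\varepsilon_n$.

Now apply Lemma 3.2 to the final trial. The vector $\varepsilon_nq\in M_2y_{n+1}$ has norm at most $2D\varepsilon_n$. The second component of (12) gives $\|Ax_{n+1}-y_{n+1}\|\le3D\varepsilon_n$. The first component gives an $a\in M_1x_{n+1}$ with
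$$\|a\|\le\varepsilon_n\big(D\varepsilon_n+5D\varepsilon_n+2\|A\|D\big)\le(6+2\|A\|)D\varepsilon_n .$$

(iii) Fix $k\ge0$ and put $s=s_{k+1}(A)$. Let $r$ be the number of rejected trials in the first $n$ iterations. By Lemma 3.3 and Lemma 3.4(iii),
$$r\le k+6s\sum_{i=1}^n\Lambda_i\le k+12s\Lambda_n=k+\frac{192\,s}{m\varepsilon_n}.$$
By Lemma 3.4(ii), at most $r+n$ trials are accepted. The number of products is therefore at most $4(r+n)+8r=4n+12r$. Now minimize over $k$.

(iv) By Lemma 3.4(i), the number $c$ in Lemma 3.2 never exceeds $c_A$. By Lemma 3.4(iv), iteration $i$ uses at most
$$\frac{30c_A^2(L+c_A^2)}{\varepsilon_i}\cdot6\Lambda_i=\frac{2880\,c_A^2(L+c_A^2)}{m\varepsilon_i^2}$$
extragradient steps. It remains to use $\sum_{i\le n}\varepsilon_i^{-2}\le\frac43\varepsilon_n^{-2}$. $\square$

Taking $Q=H_2$ and $h=I-T$, we return to problem (2). The next corollary covers every problem to which Theorem 1.1 applies.

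**Corollary 3.7.** *Let $f$ be monotone and Lipschitz, let $T$ be a Lipschitz pseudocontraction, and let (2) be solvable. Run Algorithm 3.1 with $Q=H_2$, $h=I-T$, $\varepsilon_n=2^{-n}$ and any $\theta_n\in[0,1]$. Then $x_n\to z=P_\Gamma g(z)$ strongly.*

*As $\delta\to0$, a $\delta$-solution is obtained with $O(\delta^{-2})$ evaluations of $f,T,g,P_C$ and with $O(\log(1/\delta)+K_A(\delta))$ products. The implied constants depend only on $D,\rho,L,\|A\|$. In particular, for a fixed problem the number of products is*

(a) *$O(\delta^{-1})$ for every bounded $A$;*

(b) *$o(\delta^{-1})$ if $A$ is compact;*

(c) *$O(\delta^{-1/(1+\alpha)})$ if $s_k(A)=O(k^{-\alpha})$ with $\alpha>0$;*

(d) *$O(\log(1/\delta))$ if $s_k(A)=O(e^{-\alpha k})$ with $\alpha>0$.*

*Proof.* If $L_h$ is a Lipschitz constant of $h=I-T$, then
$$\|Ax_{n+1}-TAx_{n+1}\|\le\|h(y_{n+1})\|+L_h\|Ax_{n+1}-y_{n+1}\|\le(2+3L_h)D\varepsilon_n.\tag{18}$$
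Together with Theorem 3.6(ii), this shows that $x_{n+1}$ is a $\delta$-solution once $\varepsilon_n$ is below a fixed multiple of $\delta$. Apply parts (iii) and (iv) of the theorem to the first such $n$.

For (a), take $k=0$ in (4). For (b), use $\delta K_A(\delta)\le k\delta+s_{k+1}(A)$ and $s_k(A)\to0$. For (c) take $k=\lceil\delta^{-1/(1+\alpha)}\rceil$, and for (d) take $k=\lceil\alpha^{-1}\log(1/\delta)\rceil$. $\square$

We now show that the order $K_A(\delta)$ cannot be improved. Fix $A$, and consider problem (2) with the operator $A'=AO$, where $O$ is an unknown orthogonal map of $H_1$ onto itself. All these operators have the same numbers $s_k$ as $A$.

A *deterministic method* may know $A,C,f,T$ completely, but it has access to $A'$ only through products with $A'$ and $A'^*$. Each request, and the final output, may be any function of the earlier answers.

**Theorem 3.8.** *Let $A$ be bounded and linear, and let $N\ge0$ be an integer with $s_{6N+4}(A)>0$. There are a finite-dimensional subspace $C\subset H_1$ and a metric projection $T$ on $H_2$ with the following property. For every deterministic method that makes at most $N$ products and returns a point $x\in C$, there is an orthogonal $O$ such that problem (2), with $f=0$ and $A'=AO$, has a solution of norm $1$, while*
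$$\|A'x-TA'x\|\ge\frac{s_{6N+4}(A)}{2N+2}.$$

*Proof.* *The data.* Put
$$\gamma=\frac1{\sqrt{2N+2}},\qquad s=s_{6N+4}(A)\sqrt{\frac{2N+1}{2N+2}} .$$
Since $s<s_{6N+4}(A)$, there is a subspace $X$ of dimension $6N+4$ on which $\|Ax\|\ge s\|x\|$. The map $W=s(A|_X)^{-1}P_{AX}:H_2\to X$ has norm at most $1$, and $WAx=sx$ for $x\in X$.

Split $X$ orthogonally as $C\oplus C'$, with both parts of dimension $3N+2$. Fix a unit vector $b_0\in C$. Let $T$ be the projection onto the closed affine subspace
$$\{y\in H_2:\ P_CWy=s\gamma b_0\},$$
which contains $\gamma Ab_0$.

We use only maps $O$ that preserve $X$ and equal the identity on $X^\perp$. For such maps, a point $x\in C$ is a solution exactly when $P_COx=\gamma b_0$. Since $\|P_CW\|\le1$,
$$\|A'x-TA'x\|\ge s\|P_COx-\gamma b_0\|\qquad(x\in C).\tag{19}$$
To answer a product, it suffices to know $O$ or $O^{-1}$ at one vector of $X$. By adding idle requests, we may assume that exactly $N$ products are made.

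*Answering the requests.* We define $O$ gradually. After $j$ requests it will be a linear isometry from a subspace $X_j\subset X$ onto a subspace $Y_j\subset X$, both of dimension at most $3j$. We also keep a unit vector $o_j\in X$ orthogonal to $Y_j$. At the start $X_0=Y_0=\{0\}$ and $o_0=b_0$.

Suppose that request $j$ concerns the vector $\zeta\in X$. Choose unit vectors $a_j\in C$ and $a_j'\in C'$ orthogonal to $X_{j-1}$. Choose unit vectors $b_j\in C$ and $b_j'\in C'$ orthogonal to $Y_{j-1}$, $o_{j-1}$ and $\zeta$. Each choice is subject to fewer than $3N+2$ linear conditions, so it is possible. Put
$$O\frac{a_j-a_j'}{\sqrt2}=o_{j-1},\qquad O\frac{a_j+a_j'}{\sqrt2}=\frac{b_j'+b_j}{\sqrt2},\qquad o_j=\frac{b_j'-b_j}{\sqrt2}.\tag{20}$$
The extended map is an isometry, and $o_j$ is orthogonal to its range and to $\zeta$. At most one more dimension is needed to answer the request.

- Suppose that $O\zeta$ is requested and $\zeta$ is outside the domain. Send the normalized component of $\zeta$ orthogonal to the domain to any unit vector of $X$ orthogonal to the range and to $o_j$.
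- Suppose that $O^{-1}\zeta$ is requested and $\zeta$ is outside the range. The normalized component of $\zeta$ orthogonal to the range is orthogonal to $o_j$. Take as its preimage any unit vector of $X$ orthogonal to the domain.

This defines $X_j$ and $Y_j$ with the required properties.

*Completing the map.* Let $x\in C$ be the output. Choose unit vectors $a_{N+1}\in C$ and $a_{N+1}'\in C'$ orthogonal to $X_N$ and $x$. Choose a unit vector $b_{N+1}'\in C'$ orthogonal to $Y_N$ and $o_N$. Each choice is subject to at most $3N+1$ conditions. Put
$$O\frac{a_{N+1}-a_{N+1}'}{\sqrt2}=o_N,\qquad O\frac{a_{N+1}+a_{N+1}'}{\sqrt2}=b_{N+1}',\tag{21}$$
and extend $O$ to an orthogonal map of $X$. All answers given agree with this $O$, so the method returns $x$ on the input $AO$. By construction, $a_1,\dots,a_{N+1}$ are orthonormal, and so are $b_0,\dots,b_N$.

Summing the values of $O$ prescribed in (20) and (21) gives
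$$O\Big(\sqrt2\sum_{j=1}^{N+1}a_j\Big)=b_0+\sqrt2\sum_{j=1}^Nb_j'+b_{N+1}' .$$
The projection of the right side onto $C$ is $b_0$. Hence $\sqrt2\gamma\sum_ja_j$ is a solution, and its norm is $1$.

*The residual.* Put $\xi_j=\langle x,a_j\rangle/\sqrt2$, so that $\xi_{N+1}=0$. Since $x\perp C'$, (20) and (21) give
$$\langle Ox,b_0\rangle=\xi_1,\qquad\sqrt2\langle Ox,b_j\rangle=\xi_j-\xi_{j+1}\quad(1\le j\le N).$$
The vector $\varphi=b_0-\sqrt2\sum_{j=1}^Nb_j\in C$ has norm $\sqrt{2N+1}$, and $\langle Ox,\varphi\rangle=\xi_{N+1}=0$. Thus $\langle\gamma b_0-P_COx,\varphi\rangle=\gamma$. By (19), the residual is at least
$$\frac{s\gamma}{\sqrt{2N+1}}=\frac{s_{6N+4}(A)}{2N+2}.\qquad\square$$

Let $N(A,\delta)$ be the least integer $N\ge0$ with the following property. For every $C$, every monotone Lipschitz $f$ and every nonexpansive $T$, some deterministic method finds a $\delta$-solution with at most $N$ products whenever problem (2) for $AO$ has a solution of norm at most $1$.

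**Corollary 3.9.** *For every bounded linear $A$ and every $0<\delta\le1$,*
$$\frac{K_A(\delta)-5}{8}\le N(A,\delta)\le18432\,K_A(\delta)+4 .$$

*Proof.* Let $N=N(A,\delta)$. We may make a method return $0$ whenever it would exceed $N$ products or leave the subspace $C$ of Theorem 3.8. That theorem then gives $s_{6N+4}(A)/\delta\le2N+2$, which is also true if $s_{6N+4}(A)=0$. Taking $k=6N+3$ in (4) yields $K_A(\delta)\le8N+5$.

For the upper bound, multiply $f$ by $\max\{1,\|A\|\}$. This does not change $VI(C,f)$. Run one iteration of Algorithm 3.1 for $AO$, with $g=0$, $x_0=x_1=0$ and $\varepsilon_1=\delta/8$. Then $m=1$, $D\le1$, and we may take $L_h=2$. By Theorem 3.6(ii) and (18), $x_2$ is a $\delta$-solution for the original $f$. By Theorem 3.6(iii), the number of products is at most
$$4+12K_A(\delta/1536)\le4+18432K_A(\delta).\qquad\square$$

**Remark 3.10.** Each rejected trial adds at most eight stored vectors, and the arithmetic needed to apply $B$ grows with their number. Theorem 3.6 does not count this arithmetic.

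If memory is limited, Step 4 may be reduced to halving $\lambda$. Then $B=0$, and only a fixed number of vectors is kept. Lemma 3.3 remains true for $k=0$, because a rejection requires $2\lambda\|A\|>1$. So parts (i), (ii) and (iv) of Theorem 3.6 are unchanged, and (iii) holds with the bound $4n+2304\|A\|/(m\varepsilon_n)$.

The constants have not been optimized. We make no lower bound claim for randomized methods.

## 4. EXAMPLES

Both examples are worked out analytically.

**Example 4.1.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$ and $A(\xi_1,\xi_2)=\xi_2$. For $0<\delta<1/2$ put
$$z=\big(\sqrt{1-4\delta^2},\ 2\delta\big),\qquad C=\mathbb Rz,\qquad f=g=0,\qquad T\equiv2\delta .$$
Then $\Gamma=\{z\}$ and $\|z\|=\|A\|=1$.

Run (3) from $x_0=x_1=0$ with $\theta_n=0$ and with any $\alpha_n,\tau_n\in(0,1)$ and $\beta\in[0,1)$. The iterates are $x_n=t_nz$, where
$$t_{n+1}=(1-\alpha_n)\big(t_n+4\tau_n(1-\beta)\delta^2(1-t_n)\big).$$
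Hence $0\le t_n\le1$ and $t_{n+1}\le t_n+4\delta^2$. The residual $|Ax_n-TAx_n|$ equals $2\delta(1-t_n)$, so a $\delta$-solution requires $t_n\ge1/2$. This takes at least $1/(8\delta^2)$ iterations, that is, at least $1/(4\delta^2)$ products.

Here $s_2(A)=0$, so $K_A\le1$. By (18), with $L_h=D=1$, Algorithm 3.1 returns a $\delta$-solution as soon as $\varepsilon_n\le\delta/5$. With $\varepsilon_n=2^{-n}$ it uses at most $4\lceil\log_2(5/\delta)\rceil+12$ products. With $\varepsilon_1=\delta/5$ it uses at most $16$.

**Example 4.2.** On $H_1=H_2=L_2([0,1])$ let $(Ax)(t)=\int_0^tx(s)\,\mathrm ds$. The singular values of this operator are $s_k(A)=2/((2k-1)\pi)$. Therefore
$$K_A(\delta)=\min_{k\ge0}\Big\{k+\frac1{(k+\frac12)\pi\delta}\Big\}\sim\frac2{\sqrt{\pi\delta}}\qquad(\delta\to0).$$
Take any $C$, any monotone Lipschitz $f$ and any Lipschitz pseudocontraction $T$ for which (2) is solvable. By Corollary 3.7, Algorithm 3.1 converges strongly and finds a $\delta$-solution with $O(\delta^{-1/2})$ applications of the integral operator and its adjoint. By Corollary 3.9, no deterministic method achieves a smaller order uniformly over such problems with a solution in the unit ball and an operator of the form $AO$.
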